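# Optimal Control in Matrix-Valued Coefficients for Nonlinear Monotone Problems: Optimality Conditions at Degenerate States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L^p$-tracking for a monotone Dirichlet problem of orthotropic $p$-Laplace type, $p>2$, whose bounded measurable coefficients are the controls. Kogut, Kupenko and Leugering derived an optimality system under non-degeneracy hypotheses on all admissible states. We replace these by a condition on the right-hand side $f$ alone. Either $f\ne0$ has one sign, or $f$ is Lipschitz, $\log|f|\in L^r$ for some $r>p$, and $p\le(3+\sqrt{17})/2$. Then the control-to-state map is Lipschitz and Gâteaux differentiable into $L^p$, and the cost is Fréchet differentiable for every target in $L^p$. The optimality system holds with an adjoint state of possibly infinite energy; in the second case the adjoint equation is posed on $\{f\neq0\}$. For arbitrary $f$, a finite-energy solution of the adjoint equation yields the optimality condition if $p\le4$, and this fails for every $p>4$.

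**Keywords.** Control in coefficients, degenerate elliptic equation, adjoint state, weighted Sobolev spaces, exponential integrability.

**Mathematics Subject Classification (2020).** 49K20, 49K40, 35J70, 35J92.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$ be a bounded domain, $p>2$ and $q=p/(p-1)$. Given $f\in W^{-1,q}(\Omega)$ and $y_d\in L^p(\Omega)$, we study the problem

$$\text{Minimize}\quad I(\mathcal U,y)=\int_\Omega|y-y_d|^p\,dx \tag{1}$$

over all $\mathcal U\in U_{ad}$ and $y\in W^{1,p}_0(\Omega)$ with

$$-\operatorname{div}\big(\mathcal U[(\nabla y)^{p-2}]\nabla y\big)+|y|^{p-2}y=f\quad\text{in }\Omega. \tag{2}$$

Here $[\eta^{p-2}]=\operatorname{diag}\{|\eta_1|^{p-2},\dots,|\eta_N|^{p-2}\}$, and $U_{ad}$ is a convex set of bounded measurable matrices.

The coefficients of the linearized equation vanish together with $y$ and its partial derivatives. For this reason Kogut, Kupenko and Leugering [9] assumed a uniform bound on the quasi-adjoint states. In [10, Theorem 3.18] they assumed instead, among other things, that $|y|^{2-p}$ and $|\partial_iy|^{2-p}$ are integrable for every admissible state. This is a condition on unknown functions, and for $p\ge2+\sqrt2$ it is never satisfied (Remark 2.2).

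Optimality conditions for scalar coefficients are studied in [11], and for distributed controls in [3, 4]. In [5, 7] the degeneracy is removed by regularization. Fréchet differentiability with respect to a Hölder continuous coefficient is proved in [8] for the regularized $p$-Laplacian. Linearization in the boundary data, for smooth coefficients, is carried out in [2] at solutions without critical points; see [15] for a weighted space that admits such points.

Our main result, Theorem 3.7, assumes nothing about the states, the target or the boundary. It requires one of the following conditions.

**(F1)** $f\neq0$, and $f\ge0$ or $f\le0$ as a distribution.

**(F2)** $f$ is a Lipschitz function, $\log|f|\in L^r(\Omega)$ for some $r>p$, and $p\le(3+\sqrt{17})/2$.

In its range of $p$, (F2) admits every nonzero polynomial, whatever its sign. Under either condition the state is a Lipschitz function of the coefficients, from $L^\infty$ into $L^p$, whereas monotonicity gives only the Hölder exponent $2/p$. We deduce that the cost is Fréchet differentiable and that the optimality system holds. Under (F2), the test functions in the adjoint equation are supported outside the null set $\{f=0\}$. The adjoint state belongs to a weighted space of $W^{1,1}$ type. It cannot in general be found in the energy space of [10] (Remark 3.8).

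For arbitrary $f$, Theorem 3.9 reduces the hypotheses of [10] to one inequality at the optimal pair, and gives a necessary and sufficient condition when $p\le4$. Section 4 shows that, for arbitrary $f$, neither the exponent $2/p$ nor the threshold $p=4$ can be improved.

The main new tool is an exponential estimate for the orthogonal projection onto the energy space (Lemmas 3.3 and 3.4). Several ingredients are classical: division by a positive supersolution, as in the ground state transform; Stampacchia's level set and duality methods [12]; and the construction of solutions of infinite energy by approximating the data [1]. For the $p$-Laplacian with constant coefficients, Damascelli and Sciunzi [6] used the sign of the right-hand side to obtain weighted Poincaré inequalities. Their method rests on second derivatives, which are not available here.

## 2. Problem setting

**Monotone operators.** Let $0<\alpha\le\beta$. As in [9, 10], $M_p^{\alpha,\beta}(\Omega)$ is the set of symmetric measurable matrices $\mathcal U=[a_{ij}]$ such that, a.e. in $\Omega$ and for all $\zeta,\eta\in\mathbb R^N$,

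$$|a_{ij}|\le\beta,\qquad \mathcal U([\zeta^{p-2}]\zeta-[\eta^{p-2}]\eta)\cdot(\zeta-\eta)\ge0,\qquad \mathcal U[\zeta^{p-2}]\zeta\cdot\zeta\ge\alpha\sum_i|\zeta_i|^p.$$

The restriction to diagonal matrices in [10] loses nothing.

**Lemma 2.1.** *The set $M_p^{\alpha,\beta}(\Omega)$ consists of the matrices $\operatorname{diag}\{a_1,\dots,a_N\}$ with $\alpha\le a_i\le\beta$.*

*Proof.* For $i\ne j$ take $\eta=e_j$ and $\zeta=e_j+s(\lambda e_j+e_i)$ in the second condition. Divide by $s^2$ and let $s\to0$. Since $p>2$, we get $\lambda(\lambda a_{jj}+a_{ij})\ge0$ for all $\lambda\in\mathbb R$, so $a_{ij}=0$. The rest is immediate. □

Put $\Phi(s)=|s|^{p-2}s$, $a_0=1$, $D_0v=v$, $D_iv=\partial_iv$ and $Dv=(D_0v,\dots,D_Nv)$. We write $\|\cdot\|_s$ and $\|\cdot\|_{1,p}$ for the norms of $L^s(\Omega)$ and $W^{1,p}(\Omega)$. Equation (2) reads

$$\langle A(\mathcal U,y),v\rangle:=\sum_{i=0}^N\int_\Omega a_i\Phi(D_iy)D_iv\,dx=\langle f,v\rangle\quad\forall v\in W_0^{1,p}(\Omega). \tag{3}$$

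It has a unique solution $y(\mathcal U)$, which is bounded in $W_0^{1,p}(\Omega)$ uniformly in $\mathcal U$.

We use the following elementary inequalities, valid for $s,\tau\in\mathbb R$ and $0<\varepsilon\le\frac12$:

$$(\Phi(s+\tau)-\Phi(s))\tau\ge c\big(|s|^{p-2}\tau^2+|\tau|^p\big), \tag{4}$$

$$|\Phi(s+\tau)-\Phi(s)-(p-1)|s|^{p-2}\tau|\le C\big(\varepsilon|s|^{p-2}|\tau|+\varepsilon^{2-p}|\tau|^{p-1}\big), \tag{5}$$

$$c|s|^{p-2}\tau^2\le|s+\tau|^p-|s|^p-p\Phi(s)\tau\le C\big(|s|^{p-2}\tau^2+|\tau|^p\big). \tag{6}$$

For (5), distinguish the cases $|\tau|\le\varepsilon|s|$ and $|\tau|>\varepsilon|s|$.

**Optimal control problem.** From now on $U_{ad}$ is any convex subset of $M_p^{\alpha,\beta}(\Omega)$. This includes the *solenoidal classes* of [9, 10], for which optimal controls exist [10, Theorem 2.2]. They are defined by bounds $\xi_1\le a_{ij}\le\xi_2$ and constraints $\partial_ia_i\in Q_i$, with compact convex sets $Q_i\subset W^{-1,q}(\Omega)$.

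Let $J(\mathcal U)=I(\mathcal U,y(\mathcal U))$. Derivatives with respect to $\mathcal U$ are taken in the space of diagonal matrices $h=\operatorname{diag}\{h_1,\dots,h_N\}$ with the $L^\infty$-norm. We set $h_0=0$.

**Optimality conditions.** For a control $\mathcal U$ with state $y$ put

$$g=p\,\Phi(y_d-y)\in L^q(\Omega).$$

The optimality system consists of (3) and

$$\int_\Omega(\widehat{\mathcal U}-\mathcal U)[(\nabla y)^{p-2}]\nabla y\cdot\nabla\psi\,dx\ge0\quad\forall\,\widehat{\mathcal U}\in U_{ad}, \tag{7}$$

$$(p-1)\int_\Omega\Big(\mathcal U[(\nabla y)^{p-2}]\nabla\psi\cdot\nabla v+|y|^{p-2}\psi v\Big)dx=\int_\Omega gv\,dx \tag{8}$$

for test functions $v$. In [10, Theorem 3.18] the datum of (8) is printed as $p|y-y_d|$; differentiation of (1) gives $g$.

That theorem asserts (7), (8) on Lipschitz domains under three assumptions:

- Hypothesis (H2), which is the integrability condition recalled in Section 1;
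- Hypothesis (H3), which imposes uniform two-sided bounds on the weights;
- $y_d$ is bounded or dominated by the optimal state. We read the latter as $|y_d|\le C|y|$, which is how it is used there.

**Remark 2.2.** Let $\Omega$ be Lipschitz, $d=\operatorname{dist}(\cdot,\partial\Omega)$ and $s=p(p-2)/(2p-2)$. Hölder's inequality gives

$$\int_\Omega d^{-s}dx\le\Big(\int_\Omega|y/d|^pdx\Big)^{s/p}\Big(\int_\Omega|y|^{2-p}dx\Big)^{s/(p-2)}.$$

The first factor is finite by Hardy's inequality. If $p\ge2+\sqrt2$, then $s\ge1$ and the left-hand side is infinite. So (H2) fails for all data in this range.

## 3. On weighted spaces and the integrability of linearized states

Fix $\mathcal U\in M_p^{\alpha,\beta}(\Omega)$ and $y=y(\mathcal U)$. For $\xi,\eta\in\mathbb R^{N+1}$ put

$$W_i=a_i|D_iy|^{p-2},\qquad\langle\xi,\eta\rangle_W=\sum_{i=0}^NW_i\xi_i\eta_i,\qquad|\xi|_W^2=\langle\xi,\xi\rangle_W.$$

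Let $\mathbb L=\prod_{i=0}^NL^2(\Omega;W_i\,dx)$, with inner product $(\xi,\eta)=\int_\Omega\langle\xi,\eta\rangle_W\,dx$ and norm $\|\cdot\|$.

**Definition 3.1.** The *energy space* $H$ is the closure of $\{Dv:v\in C_0^\infty(\Omega)\}$ in $\mathbb L$. The orthogonal projection of $\mathbb L$ onto $H$ is denoted by $P$.

As usual for very degenerate weights (cf. [14]), the elements of $H$ are tuples. For a tuple $\psi$, the symbols $\psi$ and $\nabla\psi$ in (7), (8) mean $\psi_0$ and $(\psi_1,\dots,\psi_N)$. On an open set where $W_0$ and $W_i$ are locally bounded away from zero, $\psi_i=\partial_i\psi_0$. Under (H2), $H$ is the space $H^p_{\mathcal U,y}(\Omega)$ of [10].

Hölder's inequality gives $\|Dv\|\le C\|v\|_{1,p}$. Hence $Dv\in H$ for all $v\in W_0^{1,p}(\Omega)$, and (3) becomes

$$(Dy,Dv)=\langle f,v\rangle. \tag{9}$$

For a diagonal matrix $h$ define

$$Zh=Pb^h,\qquad b^h_i=-\frac{h_iD_iy}{(p-1)a_i}.$$

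Then $|b^h|_W\le C\|h\|_\infty|Dy|_W$, and

$$(p-1)(Zh,\eta)=-\sum_{i=1}^N\int_\Omega h_i\Phi(D_iy)\eta_i\,dx\quad\forall\eta\in H. \tag{10}$$

### 3.1. Linearization in a fixed space

By (4), all difference quotients are bounded in the single space $H$. No variable spaces are needed.

**Proposition 3.2.** *Let $f\in W^{-1,q}(\Omega)$ be arbitrary. For $\|h\|_\infty\le\alpha/2$ put $w_h=y(\mathcal U+h)-y$. Then*

$$\|Dw_h\|^2+\|w_h\|_{1,p}^p\le C\|h\|_\infty^2, \tag{11}$$

*and for $v\in W_0^{1,p}(\Omega)$ and $0<\varepsilon\le\frac12$,*

$$|(Dw_h-Zh,Dv)|\le C\|h\|_\infty\Big((\varepsilon+\|h\|_\infty)\|Dv\|+\varepsilon^{2-p}\|h\|_\infty^{1-2/p}\|v\|_{1,p}\Big). \tag{12}$$

*Moreover:*

(a) *for each $\eta\in H$, $(Dw_h-Zh,\eta)=o(\|h\|_\infty)$ as $\|h\|_\infty\to0$;*

(b) *for each $h$, $\|Dw_{th}-tZh\|^2+\|w_{th}\|_{1,p}^p=o(t^2)$ as $t\to0$.*

*Proof.* By (3) and (10),

$$\langle A(\mathcal U+h,y+w_h)-A(\mathcal U+h,y),w_h\rangle=(p-1)(Zh,Dw_h)\le C\|h\|_\infty\|Dw_h\|.$$

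Together with (4), this gives (11).

For $u,v\in W_0^{1,p}(\Omega)$, (5) and (10) give

$$\langle A(\mathcal U+h,y+u)-f,v\rangle=(p-1)(Du-Zh,Dv)+R, \tag{13}$$

where

$$|R|\le C(\varepsilon+\|h\|_\infty)\|Du\|\|Dv\|+C\varepsilon^{2-p}\|u\|_{1,p}^{p-1}\|v\|_{1,p}.$$

For $u=w_h$ the left-hand side of (13) vanishes, and (12) follows from (11). Letting $h\to0$ and then $\varepsilon\to0$ proves (a) for $\eta=Dv$. The general case follows by density, since $\|Dw_h-Zh\|\le C\|h\|_\infty$.

For (b), fix $v\in C_0^\infty(\Omega)$ and put $e_t=w_{th}-tv$. By (11), $\|De_t\|=O(|t|)$ and $\|e_t\|_{1,p}=O(|t|^{2/p})$. For $s=D_iy+tD_iv$, Young's inequality gives

$$|D_iy|^{p-2}\tau^2\le C\big(|s|^{p-2}\tau^2+|\tau|^p+|tD_iv|^p\big).$$

Hence (4) and (13) yield

$$\begin{aligned}c\big(\|De_t\|^2+\|e_t\|_{1,p}^p\big)-C|t|^p\|v\|_{1,p}^p&\le\langle f-A(\mathcal U+th,y+tv),e_t\rangle\\&=(p-1)t\,(Zh-Dv,De_t)-R.\end{aligned}$$

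Here $|R|\le C_{v,h}\big((\varepsilon+|t|)t^2+\varepsilon^{2-p}|t|^{p-1+2/p}\big)$ for every $\varepsilon$. Since $p-1+2/p>2$, we have $R=o(t^2)$. Therefore

$$\limsup_{t\to0}t^{-2}\big(\|De_t\|^2+\|e_t\|_{1,p}^p\big)\le C\|Zh-Dv\|^2,$$

with $C$ independent of $v$. Letting $Dv\to Zh$ in $H$ proves (b). □

### 3.2. Exponential estimates for the projection

The norm of $H$ gives little information where $y$ is small. The next two lemmas compensate for this.

**Lemma 3.3.** *Let $f\ge0$, $f\neq0$. Then $y$ has a positive essential infimum on every compact subset of $\Omega$. Let $d\nu=|Dy|_W^2\,dx$. If $|b|_W\le|Dy|_W$ a.e. and $z=Pb$, then*

$$\nu\big(\{|z_0|>3k\,y\}\big)\le2^{1-k}\langle f,y\rangle,\qquad k=1,2,\dots \tag{14}$$

*Proof.* *Step 1: positivity.* Testing (3) with $\max\{-y,0\}$ gives $y\ge0$. Next test with $v\min\{(1-y)^+/\delta,1\}$, where $0\le v\in C_0^\infty(\Omega)$, and let $\delta\to0$. This shows that $\min\{y,1\}$ is a supersolution of (2) with right-hand side zero.

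Trudinger's weak Harnack inequality [13, Theorem 1.2] applies to bounded nonnegative supersolutions of $-\operatorname{div}\mathcal A(x,\nabla u)+\Phi(u)=0$ when $\mathcal A\cdot\xi\ge c|\xi|^p$ and $|\mathcal A|\le C|\xi|^{p-1}$. It implies that, in a domain, such a function is either zero or locally bounded away from zero. Since $f\ne0$, the first assertion follows.

*Step 2: test elements.* Put $u=z_0/y$ and $\xi=z-u\,Dy$. Let $T\in C^1(\mathbb R)$ satisfy $T(0)=0$, with $T'(s)$ and $T(s)-sT'(s)$ bounded. Choose $v_n\in C_0^\infty(\Omega)$ with $Dv_n\to z$ in $H$ and $v_n\to z_0$ a.e., and put $u_n=v_n/y$. By Step 1, $yT(u_n)\in W_0^{1,p}(\Omega)$, and

$$D\big(yT(u_n)\big)=\big(T(u_n)-u_nT'(u_n)\big)Dy+T'(u_n)Dv_n.$$

By dominated convergence this tends in $\mathbb L$ to

$$\Theta_T:=T(u)Dy+T'(u)\xi.$$

Thus $\Theta_T\in H$. If $T\ge0$, then (9) and $f\geq0$ give $(Dy,\Theta_T)\ge0$.

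*Step 3: the basic inequality.* Let $F$ be smooth and nondecreasing, with $F=0$ on $(-\infty,3]$ and $F'$ compactly supported. Put $K(s)=(s-3)F(s)\ge0$. Step 2 applies to $F$ and $K$. With $F$ and $F'$ evaluated at $u$, we have

$$\langle z,\Theta_F\rangle_W=uF|Dy|_W^2+(F+uF')\langle Dy,\xi\rangle_W+F'|\xi|_W^2,$$

$$\langle Dy,\Theta_K\rangle_W=(u-3)F|Dy|_W^2+\big(F+(u-3)F'\big)\langle Dy,\xi\rangle_W.$$

Subtract and integrate. Since $(z,\Theta_F)=(b,\Theta_F)$ and $(Dy,\Theta_K)\ge0$,

$$\int_\Omega\Big(3F|Dy|_W^2+3F'\langle Dy,\xi\rangle_W+F'|\xi|_W^2\Big)dx\le\int_\Omega\Big(F|Dy|_W^2+F'|Dy|_W|\xi|_W\Big)dx.$$

Because $4|Dy|_W|\xi|_W-|\xi|_W^2\le4|Dy|_W^2$, it follows that

$$\int_\Omega F(u)\,d\nu\le2\int_\Omega F'(u)\,d\nu. \tag{15}$$

*Step 4: iteration.* For $k\ge1$ choose $F'$ supported in $(3k,3k+3)$, with $0\le F'\le1$ and $\int_{\mathbb R}F'=2$. Then (15) gives

$$\nu(u>3k+3)\le\nu(3k<u\le3k+3),$$

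that is, $\nu(u>3k+3)\le\frac12\nu(u>3k)$. The same holds for $-u$, on replacing $b$ by $-b$. Since $\nu(\Omega)=\langle f,y\rangle$, we obtain (14). □

When $f$ changes sign, we use the equation to prove a weighted embedding.

**Lemma 3.4.** *Assume* (F2). *Put $\kappa=2q$ and $\Lambda^2=|Dy|_W^2+|f|^\kappa$. Then*

$$\int_\Omega\Lambda^2v^2\,dx\le C_0\|Dv\|^2\quad\forall v\in C_0^\infty(\Omega). \tag{16}$$

*Consequently, for $z\in H$, the component $z_0$ is defined a.e. in $\Omega$ as a limit in $L^2(\Omega;\Lambda^2dx)$. If $|b|_W\le\Lambda$ a.e. and $z=Pb$, then*

$$\int_\Omega|f|^\kappa e^{\lambda|z_0|}\,dx\le C. \tag{17}$$

*The positive constants $C_0,\lambda,C$ do not depend on $\mathcal U$ or $b$.*

*Proof.* Let $M=\|f\|_\infty^{1/(p-1)}$. Testing (3) with $(\pm y-M)^+$ gives $|y|\le M$. Put

$$E_1=\int_\Omega|Dy|_W^2v^2dx,\qquad E_2=\int_\Omega|f|^\kappa v^2dx.$$

Testing (3) with the Lipschitz function $|f|^{\kappa-2}fv^2$ gives

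$$E_2\le C\int_\Omega|v||Dy|_W|Dv|_W\,dx+C\sum_{i=1}^N\int_\Omega|D_iy|^{p-1}|f|^{\kappa-2}v^2dx.$$

Since $(\kappa-2)p=\kappa$, Young's inequality yields $E_2\le C_1(E_1+\|Dv\|^2)$.

Testing with $yv^2$ gives

$$E_1\le2\int_\Omega|f||y|v^2dx+4M^2\|Dv\|^2.$$

The exponent conjugate to $\kappa$ is $2p/(p+1)$. It is at least $p-2$ precisely when $p\le(3+\sqrt{17})/2$. As $y$ is bounded, $2|f||y|\le\delta|f|^\kappa+C_\delta|y|^{p-2}$ for every $\delta>0$. Hence $E_1\le\delta E_2+C_\delta\|Dv\|^2$, and the choice $\delta=1/(2C_1)$ proves (16).

Now let $d\mu=\Lambda^2dx$, $L=\sqrt{8C_0}$ and $s\ge0$. Choose $F\in C^1(\mathbb R)$ with $F=0$ on $(-\infty,s]$, $0\le F'\le1$ and $F(s+L)\ge L/2$. Approximating $z$ by smooth functions, we see that

$$\Theta=\big(F(z_0),F'(z_0)z_1,\dots,F'(z_0)z_N\big)\in H,\qquad\int_\Omega F(z_0)^2d\mu\le C_0\|\Theta\|^2.$$

Since $F(t)^2\le tF(t)$ and $(F')^2\le F'$,

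$$\|\Theta\|^2\le(z,\Theta)=(b,\Theta)\le\mu(z_0>s)^{1/2}\|\Theta\|.$$

Therefore $\mu(z_0>s+L)\le\frac12\mu(z_0>s)$, and likewise for $-z_0$. As $\mu(\Omega)$ is bounded uniformly in $\mathcal U$, (17) holds for any $\lambda<(\log2)/L$. □

To treat both cases together, we fix the following notation.

- Under (F1), let $\Omega_0=\Omega$ and $\Lambda=|Dy|_W$. Let $r$ be any number in $(p,p^*)$, where $p^*=Np/(N-p)$ if $p<N$ and $p^*=\infty$ otherwise.
- Under (F2), let $\Omega_0=\{x\in\Omega:f(x)\neq0\}$. Let $\Lambda$ be as in Lemma 3.4 and $r<\infty$ as in (F2).

In both cases $\Omega_0$ is open and has full measure. The function $\Lambda\in L^2(\Omega)$ satisfies $\Lambda\ge|Dy|_W$ and is locally bounded away from zero in $\Omega_0$. The map $z\mapsto z_0$ is continuous from $H$ into $L^2_{loc}(\Omega_0)$.

**Corollary 3.5.** *Assume* (F1) *or* (F2). *There is a constant $C$, independent of $\mathcal U$, such that*

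$$\|(Pb)_0\|_r\le C\quad\text{whenever }|b|_W\le\Lambda\text{ a.e.} \tag{18}$$

*Proof.* Let $z=Pb$. Under (F1) we may assume $f\ge0$. Put $u=z_0/y$. Since $y^p\le|Dy|_W^2$, (14) bounds $\int_\Omega y^p|u|^m\,dx$ for every $m<\infty$. Write $r=\theta p+(1-\theta)r_1$ with $r<r_1<p^*$ and $0<\theta<1$. By the inequalities of Hölder and Sobolev,

$$\int_\Omega|z_0|^rdx\le\Big(\int_\Omega y^p|u|^{r/\theta}dx\Big)^\theta\Big(\int_\Omega y^{r_1}dx\Big)^{1-\theta}\le C.$$

Under (F2), use (17) and the inequality

$$\lambda|z_0|\le\log^+\big(|f|^\kappa e^{\lambda|z_0|}\big)+\kappa\big|\log|f|\big|.\qquad\square$$

**Proposition 3.6.** *Assume* (F1) *or* (F2). *Then*

$$\|y(\mathcal U')-y(\mathcal U)\|_r\le C\|\mathcal U'-\mathcal U\|_\infty\quad\forall\,\mathcal U,\mathcal U'\in M_p^{\alpha,\beta}(\Omega). \tag{19}$$

*At every $\mathcal U$, the control-to-state map is Gâteaux differentiable into $L^p(\Omega)$, with derivative $h\mapsto(Zh)_0$.*

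*Proof.* Let $h=\mathcal U'-\mathcal U$ and $\phi\in C_0^\infty(\Omega_0)$. Let $Z_s$ be the operator $Z$ associated with $\mathcal U+sh$. By Proposition 3.2(b), the function $s\mapsto\int_\Omega\phi\,y(\mathcal U+sh)\,dx$ is differentiable at every $s\in[0,1]$, with derivative $\int_\Omega\phi\,(Z_sh)_0\,dx$. By (18), the derivative is bounded by $C\|\phi\|_{r'}\|h\|_\infty$, where $r'=r/(r-1)$. The mean value theorem and duality give (19).

Estimate (19) also holds with $\alpha/2$ and $2\beta$ in place of $\alpha$ and $\beta$. So for any $h$ and small $t$, the quotients $w_{th}/t$ are bounded in $L^r(\Omega)$. They converge to $(Zh)_0$ in $L^2_{loc}(\Omega_0)$. Since $r>p$, they converge in $L^p(\Omega)$. □

### 3.3. Derivation of the optimality system

Assume (F1) or (F2). Let $X$ be the closure of $H$ in the Banach space of tuples $\xi$ with

$$\|\xi\|_X=\int_\Omega\Lambda|\xi|_W\,dx<\infty.$$

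The elements $Dv$ with $v\in C_0^\infty(\Omega)$ are dense in $X$.

For $\phi\in C_0^\infty(\Omega_0)$, the Riesz theorem gives a unique $G\phi\in H$ with

$$(p-1)(G\phi,z)=\int_\Omega\phi z_0\,dx\quad\forall z\in H. \tag{20}$$

Put $b=\Lambda\,G\phi/|G\phi|_W$, with $b=0$ where the denominator vanishes. By (18),

$$\|G\phi\|_X=(G\phi,b)=(G\phi,Pb)=\frac1{p-1}\int_\Omega\phi\,(Pb)_0\,dx\le C\|\phi\|_q. \tag{21}$$

Hence $G$ extends uniquely to a bounded linear operator $L^q(\Omega)\to X$. We call $\psi=Gg$ the *adjoint state*. It is the limit of the finite-energy solutions of (20) for any sequence of data in $C_0^\infty(\Omega_0)$ tending to $g$ in $L^q(\Omega)$.

We can now prove the main result.

**Theorem 3.7.** *Let $\Omega$ be a bounded domain, $p>2$ and $y_d\in L^p(\Omega)$. Let $f$ satisfy* (F1) *or* (F2). *For every $\mathcal U\in M_p^{\alpha,\beta}(\Omega)$, with state $y$ and adjoint state $\psi\in X$, the following assertions hold.*

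(i) *The adjoint equation* (8) *holds for all $v\in C_0^\infty(\Omega_0)$, with absolutely convergent integrals, and*

$$\sum_{i=0}^N\int_\Omega|D_iy|^{p-1}|\psi_i|\,dx\le C\|y-y_d\|_p^{p-1}.$$

(ii) *$J$ is Fréchet differentiable at $\mathcal U$, and*

$$J'(\mathcal U)h=\int_\Omega h[(\nabla y)^{p-2}]\nabla y\cdot\nabla\psi\,dx.$$

(iii) *If $\mathcal U$ is a local minimizer of $J$ on $U_{ad}$, then* (7) *holds.*

*Proof.* Choose $g_n\in C_0^\infty(\Omega_0)$ with $g_n\to g$ in $L^q(\Omega)$.

(i) Let $v\in C_0^\infty(\Omega_0)$. On its support $\Lambda$ is bounded away from zero, so

$$|Dv|_W^2\le C_v\sum_{i=0}^N|D_iy|^{p-2}\le C_v\big(1+|Dy|_W^2\big)\le C_v\Lambda^2.$$

Thus $\xi\mapsto\int_\Omega\langle\xi,Dv\rangle_W\,dx$ is continuous on $X$. We obtain (8) by passing to the limit in (20) with $\phi=g_n$ and $z=Dv$. The estimate follows from (21), because $\sum_i|D_iy|^{p-1}|\psi_i|\le C\Lambda|\psi|_W$.

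(ii) By (6), Hölder's inequality and (19),

$$J(\mathcal U+h)-J(\mathcal U)=-\int_\Omega gw_h\,dx+O(\|h\|_\infty^2).$$

By (18), (19) and (20),

$$\Big|\int_\Omega g\big(w_h-(Zh)_0\big)dx\Big|\le C\|g-g_n\|_q\|h\|_\infty+(p-1)\big|(Gg_n,Dw_h-Zh)\big|.$$

For fixed $n$, the last term is $o(\|h\|_\infty)$ by Proposition 3.2(a). Letting $n\to\infty$, we see that $J$ is Fréchet differentiable and $J'(\mathcal U)h=-\int_\Omega g\,(Zh)_0\,dx$. Finally, (20) and (10) give

$$-\int_\Omega g_n(Zh)_0\,dx=\sum_{i=1}^N\int_\Omega h_i\Phi(D_iy)(Gg_n)_i\,dx.$$

We pass to the limit by (18) and (21).

(iii) This follows from (ii) and the convexity of $U_{ad}$. □

**Remark 3.8.** The space $X$ cannot be replaced by $H$. Take

$$\Omega=(0,1)^2,\qquad\mathcal U=I,\qquad y=x_1(1-x_1)x_2(1-x_2),\qquad y_d=1.$$

Then $f=A(I,y)$ is bounded, continuous and positive. Let $0\le v\in C_0^\infty(\Omega)$, $v\ne0$, and $v_\rho(x)=v(x/\rho)$ for $0<\rho<1$. We have $\int_\Omega gv_\rho\,dx\ge c\rho^2$, whereas $\|Dv_\rho\|\le C\rho^{(p-2)/2}$. So for $p>6$ equation (8) has no solution in $H$.

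The condition $f\ne0$ in (F1) is also needed. For $f=0$ and $y_d=1$, the left-hand side of (8) vanishes identically and the right-hand side does not.

For arbitrary $f$, we give conditions under which the optimality system holds in the energy space.

**Theorem 3.9.** *Let $p>2$, $f\in W^{-1,q}(\Omega)$ and $y_d\in L^p(\Omega)$. Let $\mathcal U$ be a local minimizer of $J$ on $U_{ad}$.*

(i) *Suppose that*

$$\int_\Omega|g||v|\,dx\le C\|Dv\|\quad\forall v\in C_0^\infty(\Omega). \tag{22}$$

*Then there is a unique $\psi\in H$ satisfying* (8) *for all $v\in C_0^\infty(\Omega)$, and it satisfies* (7).

(ii) *If $p\le4$, the conclusion of* (i) *holds if and only if*

$$\Big|\int_\Omega gv\,dx\Big|\le C\|Dv\|\quad\forall v\in C_0^\infty(\Omega). \tag{23}$$

*Proof.* By the Riesz theorem, (23) is equivalent to the solvability of (8) in $H$, and the solution is unique. Both (8) and (22) extend by density to $v\in W_0^{1,p}(\Omega)$.

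Let $h=\widehat{\mathcal U}-\mathcal U$, $t\downarrow0$ and $w=w_{th}$. By (6),

$$0\le J(\mathcal U+th)-J(\mathcal U)=-(p-1)(\psi,Dw)+R_t,$$

$$0\le R_t\le C\int_\Omega\big(|y-y_d|^{p-2}w^2+|w|^p\big)dx.$$

By Proposition 3.2(b) and (10), it suffices to show that $R_t=o(t)$.

If $p\le4$, Proposition 3.2(b) gives $R_t\le C\|w\|_p^2=o(t^{4/p})=o(t)$. If (22) holds, then (11) gives, for every $\varepsilon\in(0,\frac12]$,

$$R_t\le C\int_\Omega\big(\varepsilon|g||w|+\varepsilon^{2-p}|w|^p\big)dx\le C\big(\varepsilon t+\varepsilon^{2-p}t^2\big).$$

So again $R_t=o(t)$. □

**Remark 3.10.** By the Cauchy–Schwarz inequality, (22) holds whenever

$$\int_\Omega|y-y_d|^{2p-2}|y|^{2-p}\,dx<\infty,$$

with the convention $0\cdot\infty=0$. This is the case if $|y_d|\le C|y|$, or if $y_d\in L^\infty(\Omega)$ and $|y|^{2-p}\in L^1(\Omega)$. Thus Theorem 3.9(i) contains [10, Theorem 3.18]. It uses neither (H3), nor a condition on $\nabla y$, nor any state other than the optimal one.

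## 4. On the sharpness of the results for arbitrary right-hand sides

We construct a state whose gradient is supported on thin spirals. For the linearized equation, each spiral is a long insulated wire along which a small perturbation accumulates.

**Theorem 4.1.** *Let $p>2$. There are a disc $\Omega\subset\mathbb R^2$, a distribution $f\in W^{-1,q}(\Omega)$, a control $\mathcal U$ and a direction $h$ with the following properties.*

(i) *For every $\gamma>2/p$, $\;|t|^{-\gamma}\|y(\mathcal U+th)-y(\mathcal U)\|_1\to\infty$ as $t\to0$.*

(ii) *If $p>4$, there are $y_d\in L^\infty(\Omega)$ and a solenoidal class $U_{ad}$ such that $\mathcal U$ is the unique optimal control,* (8) *has a unique solution $\psi\in H$, and* (7) *is false.*

*Proof.* *Step 1: one spiral.* Let $(r,\vartheta)$ be polar coordinates. Fix $0\neq\chi\in C_0^\infty(1,2)$ and a smooth $2\pi$-periodic function $\omega$ with $\omega(s)=s$ on $[0,\pi]$. For large $n$ put

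$$S^n=\{1<r<2,\ \sin(nr-\vartheta)>0\},\qquad\theta^n=n\,\chi\Big(r-\frac{\omega(nr-\vartheta)}n\Big),$$

$$B^n=\mathbf 1_{S^n}\,\chi'(r)\Big(\nabla\vartheta+\frac{\nabla r}{nr^2}\Big).$$

Then $\theta^n$ is smooth, is supported in $\{1<r<2\}$, and satisfies $|\theta^n|+|\nabla\theta^n|\le Cn$. On $S^n$,

$$\nabla\theta^n=\chi'(r)\nabla\vartheta+O(1/n)=B^n+O(1/n).$$

Each circle $r=\text{const}\in(1,2)$ meets $S^n$ in a half circle. Therefore $\int_{S^n}|\partial_1\theta^n|^2dx\ge c>0$. Since $B^n\cdot\nabla(nr-\vartheta)=0$, the distributional divergence of $B^n$ has no boundary part:

$$\operatorname{div}B^n=\mathbf 1_{S^n}(nr)^{-1}(\chi'/r)'.$$

*Step 2: the data.* For $k\ge k_0$, with $k_0$ large, let $n_k=2^k$ and $\rho_k=k^{-2}$. Choose disjoint discs with centres $x_k$ and radii $2\rho_k$ inside a closed disc $K\subset\Omega$. Put $S_k=x_k+\rho_kS^{n_k}$, $S=\bigcup_kS_k$, and

$$\theta_k(x)=\rho_k\theta^{n_k}\Big(\frac{x-x_k}{\rho_k}\Big),\qquad B_k(x)=B^{n_k}\Big(\frac{x-x_k}{\rho_k}\Big).$$

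Up to a null set, $S_k$ is a countable disjoint union of open squares $\{|x-c|_1<d\}\subset S_k$ with $d^{p-2}\le n_k^{-4}$. Here $|\cdot|_1$ is the $\ell^1$-norm. Let $y=d-|x-c|_1$ on each square and $y=0$ elsewhere. Then $y$ is Lipschitz with compact support, $0\le y\le1$, and $|\partial_1y|=|\partial_2y|=\mathbf 1_S$ a.e.

Take $\alpha=\frac12$ and $\beta=2$. Let $\mathcal U=I$ on $K$ and $\mathcal U=\frac12I$ outside $K$. Put $f=A(\mathcal U,y)$, so that $y=y(\mathcal U)$ and $W_1=W_2=\mathbf 1_S$. Define $h_2=0$ and

$$h_1=-(p-1)\,\partial_1y\,\partial_1\theta_k\ \text{ on }S_k,\qquad h_1=0\ \text{ outside }S.$$

By Step 1, $h$ is bounded. For $z=Zh$, (10) gives

$$(z,D\theta_k)=\int_{S_k}|\partial_1\theta_k|^2dx\ge c\rho_k^2. \tag{24}$$

*Step 3: proof of* (i). We have

$$y^{(p-2)/2}|\theta_k|\le C/n_k,\qquad\|D\theta_k\|\le C,\qquad\|\theta_k\|_{1,p}\le Cn_k.$$

Let $w=w_{th}$. By Step 1, (11) and integration by parts,

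$$|(Dw,D\theta_k)|\le\Big|\int_\Omega B_k\cdot\nabla w\,dx\Big|+\frac{C|t|}{n_k}\le\frac{C\|w\|_{L^1(S)}}{n_k\rho_k}+\frac{C|t|}{n_k}.$$

Combining this with (12) and (24), we get

$$c|t|\rho_k^2\le\frac{C\|w\|_{L^1(S)}}{n_k\rho_k}+C|t|\Big(\frac1{n_k}+\varepsilon+|t|+\varepsilon^{2-p}|t|^{1-2/p}n_k\Big).$$

Fix $\sigma\in(2/p,1)$. For small $t\ne0$ choose $k$ with $n_k\le|t|^{\sigma-1}<2n_k$, and take $\varepsilon=\rho_k^3$. Since $\rho_k$ is comparable to $|\log|t||^{-2}$, the last bracket is $o(\rho_k^2)$. Hence

$$\|w_{th}\|_{L^1(S)}\ge c_\sigma|t|^\sigma\big|\log|t|\big|^{-6}. \tag{25}$$

Taking $\sigma<\gamma$ proves (i).

*Step 4: the target.* By (24), $z\ne0$. On each square, $z_i=\partial_iz_0$ for $i=1,2$. So $z_0$ does not vanish a.e. on $S$. For $\lambda\in\{0,\frac12\}$ put

$$g_\lambda=\partial_1y+\lambda\,y^{(p-2)/2}\operatorname{sign}z_0.$$

Since $\int_\Omega v\,\partial_1y\,dx=-\int_Sy\,\partial_1v\,dx$, both functions satisfy (23). They therefore define functionals $\ell_\lambda\in H^*$, and

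$$\ell_{1/2}(z)-\ell_0(z)=\tfrac12\int_Sy^{(p-2)/2}|z_0|\,dx>0.$$

Choose $\lambda$ with $\ell_\lambda(z)\ne0$, and define $y_d$ by $p\,\Phi(y_d-y)=g_\lambda$. Then $y_d$ is bounded, $|y_d-y|\ge c>0$ a.e. on $S$, and (8) has a unique solution $\psi\in H$.

*Step 5: proof of* (ii). By (6), (23) and (11),

$$J(\mathcal U+th)-J(\mathcal U)\ge-C|t|+c\|w_{th}\|_{L^1(S)}^2.$$

As $p>4$, we may take $\sigma<\frac12$ in (25). The right-hand side is then positive for $0<|t|\le t_0$, if $t_0$ is small. So $\mathcal U$ is the unique minimizer of $J$ on

$$U_{ad}=\{\mathcal U+th:|t|\le t_0\}.$$

By (8) and (10), the integral in (7) for $\widehat{\mathcal U}=\mathcal U+th$ equals $-t\,\ell_\lambda(z)$. It is negative for one sign of $t$.

Finally, $U_{ad}$ is the solenoidal class given by $\xi_1=0$, $\xi_2=2$ on $K$, $\xi_2=\frac12$ outside $K$, and

$$Q_1=\{\partial_1(a_1+th_1):|t|\le t_0\},\qquad Q_2=\{\partial_2a_2\}.$$

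Indeed, the bounds force the diagonal entries to equal $\frac12$ outside $K$, and such an entry is determined by one of its partial derivatives. □
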